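# The detection boundary of the ensemble subset chi-squared test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ensemble subset chi-squared test of Liu, Liu and Lin draws $B$ random subsets of $s$ coordinates from a $p$-dimensional Gaussian vector and merges their chi-squared p-values by the Cauchy method. We determine its exact sparse detection boundary under independence, for every polynomial subset size and every exponential growth rate of $B$. We also identify all tunings that attain the Ingster–Donoho–Jin boundary. The choice $s=\sqrt p$ attains it exactly when $\log B$ is asymptotically at least $\frac s2\log(e/2)$. Subset sizes from $p^{1/4}$ up to $\sqrt p$ attain it too, but only when $\log B\sim\frac s2\log(e/2)$, so additional base tests can destroy optimality. With $s$ slightly below $p^{1/4}$, the unadjusted Cauchy p-value is both asymptotically exact at every fixed level and optimal at every sparsity. Any polynomial number of base tests is powerless.

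**Keywords:** Cauchy combination; Detection boundary; Ensemble testing; Incomplete U-statistics; Sparse alternatives.

## 1 Introduction

### 1.1 Global testing against sparse alternatives

Let $\mathbf Z\sim N_p(\boldsymbol\mu,\mathbf I)$ and consider testing $H_0:\boldsymbol\mu=0$. A standard benchmark is the sparse mixture alternative
$$H_1:\ \mu_j=\xi_j\sqrt{2r\log p},\qquad \xi_j\ \text{i.i.d. Bernoulli}(p^{-\beta}),\tag{1}$$
where $1/2<\beta<1$ and $r>0$. Define
$$\rho_{\max}(\beta)=(1-\sqrt{1-\beta})^2,\qquad \rho^*(\beta)=\begin{cases}\beta-1/2,&\beta\le3/4,\\ \rho_{\max}(\beta),&\beta>3/4.\end{cases}$$
If $r<\rho^*(\beta)$, the total variation distance between the two laws of $\mathbf Z$ tends to zero (Ingster, 1997; Donoho and Jin, 2004). If $r>\rho^*(\beta)$, Higher Criticism separates them without knowing $(\beta,r)$. The minimum p-value test has the boundary $\rho_{\max}$, which is worse when $\beta<3/4$.

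### 1.2 The ensemble subset chi-squared test

Liu, Liu and Lin (2024) proposed a test modelled on random forests. Draw independent uniform subsets $J_1,\dots,J_B$ of $\{1,\dots,p\}$, each of size $s$. With $F_s$ the $\chi^2_s$ distribution function, put
$$h(x)=\tan[\pi\{F_s(x)-1/2\}],\qquad T=\frac1B\sum_{i=1}^Bh\Big(\sum_{j\in J_i}Z_j^2\Big),\qquad p_{\rm en}=\frac12-\frac{\arctan T}{\pi}.$$
We also allow $B=\infty$, meaning the average over all $\binom ps$ subsets.

Their theory holds $p$ fixed. It shows that $T$ has a Cauchy null tail. It also shows near Bahadur efficiency relative to an oracle test when $s$ equals the number $m$ of signals and $B$ is of order $p^m$. For unknown $m$ they suggest $s=\sqrt p$ on heuristic grounds, and they increase $B$ until the p-value settles. In their simulations the test often beats Higher Criticism.

This suggests a question. Can averaging chi-squared tests over blindly chosen subsets reach the boundary $\rho^*$, and if so, for which $s$ and $B$? We answer it by computing the boundary of $T$ as an explicit function of both tuning parameters.

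### 1.3 Related work

The available boundary results for Cauchy combination concern the p-values of single coordinates. Liu and Xie (2020) proved consistency above $\rho_{\max}$. Ota (2026, Theorem 5.3) showed that $\rho_{\max}$ is the exact boundary for one-sided p-values in a weakly equicorrelated model. Our results show that combining random subsets closes the gap between $\rho_{\max}$ and $\rho^*$. Ouyang et al. (2026) combine random projection tests by the Cauchy method in a two-sample problem. We know of no earlier detection boundary for the subset ensemble.

Ota also found that $K$ p-values with common correlation $\varrho$ shift the Cauchy statistic by a random amount of order $\varrho^{1/2}(\log K)^{3/2}$. The scale in our Lemma 5(i) is the analogue of his, with $s/p$ in place of $\varrho$.

Optimal tests built from averages or sums are known. Examples are the average likelihood ratio of Walther (2013) and the scores of Chan (2017) and Hu et al. (2023), which involve $e^{Z_j^2/4}$ or inverse square roots of p-values. Our analysis explains when the ensemble produces such a score by itself. The threshold $1/\gamma$ in (3) below is that of the variance contamination model (Cai, Jeng and Jin, 2011; Arias-Castro and Huang, 2018).

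The proofs use four further ideas from the literature: the density comparison of Diaconis and Freedman (1987), a block representation in the spirit of Hoeffding (1963), the coupling approach to anti-concentration of Chatterjee (2019), and a truncation familiar from importance sampling (Chatterjee and Diaconis, 2018).

### 1.4 Outline

Section 2 gives the null behaviour and the detection boundary. Section 3 draws the consequences for choosing $s$ and $B$, and Section 4 discusses limitations. The theorems are proved in the Supplementary Materials, which follow Section 4.

## 2 The ensemble test in growing dimension

### 2.1 The model

Let $p\to\infty$, with
$$\frac{\log s}{\log p}\to\gamma\in(0,1),\qquad \frac{\log B}{s}\to\kappa\in[0,\infty].\tag{2}$$
Write $P_0$ and $P_1$ for probabilities under $H_0$ and (1), including the randomness of the subsets. Put $I(v)=(v-1-\log v)/2$. Let $v_\kappa\in[1,\infty]$ solve $I(v_\kappa)=\kappa$, and define
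$$v_*=\min\{v_\kappa,\max(1/\gamma,2)\},\qquad \lambda=1-1/v_*.\tag{3}$$
The critical growth rate of $B$ will be
$$\kappa^*=I(2)=\tfrac12\log(e/2)\approx0.153 .$$
One particular tuning, with $(\gamma,\kappa)=(1/4,\kappa^*)$, plays a special role:
$$s=\lfloor p^{1/4}/\log p\rfloor,\qquad B=\lceil(e/2)^{s/2}\rceil.\tag{4}$$

### 2.2 Type I error

**Theorem 1.** *Assume (2) and $H_0$.*

*(i) If $\gamma<1/4$ and $\lambda<1-2\gamma$, or if $(s,B)$ is given by (4), then $T$ converges in distribution to a standard Cauchy variable.*

*(ii) If $\kappa>0$, and either $\gamma>1/4$ or $\lambda>1-2\gamma$, then $|T|\to\infty$ in probability.*

In case (ii), $P_0(\alpha<p_{\rm en}<1-\alpha)\to0$ for every $\alpha>0$. The Cauchy approximation then fails at fixed levels, and critical values must be obtained otherwise, for example by simulation.

### 2.3 The detection boundary

Set
$$d=1-\beta-(2\gamma-1)_+,\qquad \tau=\begin{cases}\max(1/2,\ \lambda,\ 1-2\gamma),&\gamma\le1/2,\\ 1-\gamma,&\gamma>1/2.\end{cases}$$
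We always have $d<\tau\le1-\gamma$. For $d\ne0$, define
$$\rho_{\gamma,\kappa}(\beta)=\begin{cases}\dfrac{1-\lambda}{\lambda}(\tau-d),&0<\lambda\tau\le d,\\[6pt] \big(\sqrt{\tau/\lambda}-\sqrt d\,\big)^2,&0<d<\lambda\tau,\\[4pt] \infty,&\lambda=0\ \text{ or }\ d<0.\end{cases}\tag{5}$$

**Theorem 2.** *Assume (2) and $d\neq0$.*

*(i) If $r>\rho_{\gamma,\kappa}(\beta)$, there are cutoffs $t_p$ with $P_0(T>t_p)+P_1(T\le t_p)\to0$. Hence the test based on the exact null quantile of $T$ has power tending to one at every fixed level.*

*(ii) If $r<\rho_{\gamma,\kappa}(\beta)$, then $\sup_t|P_1(T>t)-P_0(T>t)|\to0$.*

Part (ii) covers all cutoffs, so no recalibration can improve the boundary.

**Remark 1.** The same boundary holds for $m=p^{1-\beta+o(1)}$ signals of magnitude $\sqrt{2r\log p}$ with arbitrary signs and locations. Indeed, the law of $T$ is invariant under permutations of $\boldsymbol\mu$ and stochastically increasing in each $|\mu_j|$. One can therefore compare with (1) at exponents $\beta\pm\delta$ and use the continuity of (5).

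## 3 Choosing the subset size and the number of base tests

### 3.1 The optimal tunings

**Corollary 1.** *The boundary $\rho_{\gamma,\kappa}$ equals $\rho^*$ on all of $(1/2,1)$ if and only if*
$$\big(1/4\le\gamma\le1/2\ \text{ and }\ \kappa=\kappa^*\big)\qquad\text{or}\qquad\big(\gamma=1/2\ \text{ and }\ \kappa\ge\kappa^*\big).$$

*Proof.* If $\gamma>1/2$ or $\lambda=0$, the boundary is infinite for $\beta$ near 1. Otherwise it tends to $\tau/\lambda$ as $\beta\uparrow1$, and it tends to 0 as $\beta\downarrow1/2$ only if $\tau=1/2$. So optimality requires $\gamma\le1/2$ and $\lambda=\tau=1/2$. These conditions turn (5) into $\rho^*$, and by (3) they are equivalent to the stated ones. ∎

The smallest optimal ensembles therefore have $\log B=p^{1/4+o(1)}$. At this size the analytic p-value can be kept.

**Corollary 2.** *Under (4), for every $\alpha\in(0,1)$ we have $P_0(p_{\rm en}\le\alpha)\to\alpha$. Moreover, $P_1(p_{\rm en}\le\alpha)\to1$ for all $\beta\in(1/2,1)$ and $r>\rho^*(\beta)$.*

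*Proof.* The first claim is Theorem 1(i). It forces the cutoffs in Theorem 2(i) to diverge, which gives the second. ∎

### 3.2 Some particular choices

The following table evaluates (5).

| Subset size | Base tests | Boundary |
|---|---|---|
| any $\gamma$ | $\log B=o(s)$, e.g. $B$ polynomial in $p$ | $\infty$ |
| $\gamma=1/2$ | $\kappa\ge\kappa^*$, e.g. $B=\infty$ | $\rho^*(\beta)$ |
| $\gamma=1/4$ | $\kappa=\kappa^*$ | $\rho^*(\beta)$ |
| $\gamma=1/4$ | $B=\infty$ | $\rho_{\max}(\beta)$ |
| $\gamma=1-\beta$, e.g. $s=m$ | $B=\infty$ | $(1-\beta)(2\beta-1)/\beta$ for $\beta\le(\sqrt5-1)/2$, and $\rho_{\max}(\beta)$ otherwise |
| $\gamma>1/2$ | $\kappa\ge\kappa^*$ | $c\,\rho^*(\beta/c)$ for $\beta<c=2-2\gamma$, and $\infty$ for $\beta>c$ |

The suggestion $s=\sqrt p$ is thus justified: $1/2$ is the only exponent at which the complete ensemble is optimal for all $\beta$. For complete ensembles and $\beta<3/4$, it is strictly better than setting $s$ to the true number of signals.

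The third and fourth rows show that power is not monotone in $B$. At $s=p^{1/4}$, an ensemble stopped at $(e/2)^{s/2}$ base tests is optimal. The complete ensemble has only the boundary of the minimum p-value test.

### 3.3 An explanation of the constants

This subsection is informal and is not used in the proofs.

A base statistic of size $sv$ has null probability about $e^{-sI(v)}$ and score about $e^{sI(v)}$. So $B$ base tests explore values of $v$ up to $v_\kappa$, and this range contributes an amount of order $s$ to the average score. Coordinate $j$ lies in a fraction $s/p$ of the subsets, and it multiplies their largest scores by about $e^{\lambda Z_j^2/2}$. For $\gamma<1/2$ and $v_\kappa<1/\gamma$ this suggests, up to logarithms,
$$T\approx\text{Cauchy}+\frac{s^2}{p}\sum_{j=1}^p\big(e^{\lambda Z_j^2/2}-E_0e^{\lambda Z_j^2/2}\big).$$
The number of base tests selects the exponent $\lambda$. The value $\lambda=1/2$, which corresponds to $\kappa=\kappa^*$, is where the summands cease to have finite variance. For this $\lambda$ the sum has null fluctuations of order about $\sqrt p$, so the second term reaches the size of the Cauchy noise at $s=p^{1/4}$.

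## 4 Discussion

In fixed dimension, $B$ controls Monte Carlo error. In growing dimension it also determines which statistic the ensemble computes, so it has to be chosen together with $s$.

The results are first-order asymptotics for independent coordinates and polynomial subset sizes. They do not cover the boundary curve itself or the value $\beta=2-2\gamma$. The optimal ensembles are much smaller than $p^m$ but still superpolynomial, so they are not a computational substitute for Higher Criticism. The extension to correlated coordinates remains open.

## Supplementary Materials

### S1 Notation and basic estimates

We write w.h.p. for "with probability tending to one". Positive constants $c,C$ may depend on fixed parameters. Put $q=s/p$, $\epsilon=p^{-\beta}$ and $\lambda_v=1-1/v$.

**Coupling.** Let $X_j$ be i.i.d. $\chi^2_1$. Let $V_j$ be independent chi-squared variables whose degrees of freedom are twice a Poisson$(r\log p)$ variable. Then $Y=X+V$ is distributed as the square of a $N(\sqrt{2r\log p},1)$ variable. Put $D_j=\xi_jV_j$ and $X_j'=X_j+D_j$. Write $Q_J$, $D_J$ and $Q'_J=Q_J+D_J$ for the sums of $X_j$, $D_j$ and $X'_j$ over $J$, and $Q$ for a generic $\chi^2_s$ variable.

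Let $A$ denote the average over $J_1,\dots,J_B$, and $U$ the average over all $s$-subsets. From now on,
$$T=Ah(Q_J),\qquad T'=Ah(Q'_J),\qquad \Delta=T'-T\ge0 .$$
Thus $T$ and $T'$ have the null and alternative laws of the statistic.

**Exponents.** For $\theta\in[0,1]$ and $t>0$, let
$$\psi(\theta,t)=\max_{x\ge0}\{\min(\theta x^2-t,0)-(x-\sqrt r)^2\}=\begin{cases}\dfrac{\theta r}{1-\theta}-t,&\theta r\le(1-\theta)^2t,\\[4pt] -(\sqrt{t/\theta}-\sqrt r)_+^2,&\text{otherwise.}\end{cases}$$
This function is continuous, and nondecreasing in $\theta$. Differentiating each branch shows that $\psi(\theta,t)+t/\theta$ is nonincreasing in $\theta\in(0,1]$. Solving for $r$ shows that, for $d\ne0$,
$$r\gtrless\rho_{\gamma,\kappa}(\beta)\iff d+\psi(\lambda,\tau)\gtrless0.\tag{6}$$

We have $Ee^{\theta V/2}=p^{r\theta/(1-\theta)}$ for $\theta<1$. The Gärtner–Ellis theorem gives the first estimate below, and the Gaussian density gives the second:
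$$P(V\ge2x^2\log p)=p^{-(x-\sqrt r)^2+o(1)}\ \ (x\ge\sqrt r),\qquad E\min(1,p^{-t}e^{\theta Y/2})=p^{\psi(\theta,t)+o(1)}.\tag{7}$$
By monotonicity and continuity, the second is uniform in $\theta\in[0,1]$.

**Chi-squared tails.** Let $f_s=F_s'$. Let $L_v(x)=v^{-1/2}e^{\lambda_vx/2}$ be the likelihood ratio of $v\chi^2_1$ to $\chi^2_1$. Put $G(v)=P(Q\ge sv)$ for $v\ge1$ and $G(v)=P(Q\le sv)$ for $v<1$. Exponential tilting gives
$$G(v)=e^{-sI(v)}E\big[e^{-(v-1)(Q-s)/2};\ (v-1)(Q-s)\ge0\big].$$
The density $f_s$ is $O(s^{-1/2})$ everywhere, and it is of that order when $|x-s|\le\sqrt s$. Hence, uniformly in $v>0$,
$$1+|h(sv)|\asymp1/G(v)\asymp(1+\sqrt s\,|v-1|)\,e^{sI(v)}.\tag{8}$$
Also $f_s(sv)=f_s(s)v^{-1}e^{-sI(v)}$ and $h'=\pi f_s(1+h^2)$. With $b(v)=(s^{-1/2}+|v-1|)/v$, it follows that at the point $sv$,
$$(1+|h|)f_s\asymp b(v),\qquad h'\asymp b(v)(1+|h|),\qquad h'f_s\asymp b(v)^2.\tag{9}$$
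Chernoff's bound gives, for $v>1$ and $x,z\ge0$,
$$P(Q+z>sv)\le e^{-sI(v)+\lambda_vz/2},\qquad 1+h(x)_+\ge c\,v^{-s/2}e^{\lambda_vx/2}.\tag{10}$$

**Averages.** We use three elementary facts.

* (A1) For $y_j\ge0$, Maclaurin's inequality gives $U\prod_{j\in J}y_j\le(p^{-1}\sum_jy_j)^s$.
* (A2) Let $g(J)\ge0$ depend on the data. Given the data, $Ag$ has mean $Ug$, so $Ag=O_P(Ug)$. If $g\le M$, its conditional variance is at most $M\,Ug/B$. Hence $Ag\ge Ug/2$ w.h.p. whenever $B\,Ug/M\to\infty$ in probability.
* (A3) Each $h(Q_J)$ is standard Cauchy. So w.h.p. all of them are at most $p^{s+1}$ in modulus, and truncating there gives $A|h(Q_J)|=O_P(s\log p)$.

Finally, w.h.p. all $X_j$ and $X_j'$ lie in $[p^{-3},(\log p)^2]$. The same then holds for all $Q_J/s$ and $Q'_J/s$.

### S2 Two lemmas on complete averages

**Lemma 1.** *Let $\mathcal V\subset(0,\infty)$ be an interval. Let $g$ be a complex-valued function that vanishes outside $s\mathcal V$ and satisfies $\sup|g|\le e^{O(s)}$. Both may depend on $p$.*

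*(i) Let $a\in(1,2]$ stay away from 1. Put $N=\sup_{v\in\mathcal V}\|L_v(X)\|_a$ and $\zeta=sp^{1/a-1}N$. If $\zeta\to0$, then*
$$E|Ug(Q_J)-Eg(Q)|\le C\zeta\,E|g(Q)|+e^{-s}.$$

*(ii) Suppose that $g\ge0$, $Eg(Q)\ge1$ and $\mathcal V\subset[1-u,1+u]$, where $u\to0$ and $su/\sqrt p\to0$. Then $Ug(Q_J)/Eg(Q)\to1$ in probability.*

Note that $\|L_v(X)\|_a^a=v^{-a/2}(1-a\lambda_v)^{-1/2}$ when $a\lambda_v<1$.

*Proof.* Let $g_k(x_1,\dots,x_k)=Eg(y+\chi^2_{s-k})$, where $y=x_1+\dots+x_k$. For $1\le k\le s/2$, direct calculation and Stirling's formula give
$$\frac{f_{s-k}(sv-y)}{f_s(sv)}=\frac{f_{s-k}(s-y/v)}{f_s(s)}\prod_{i\le k}L_v(x_i)\le\Big(1+\frac{Ck}s\Big)\prod_{i\le k}L_v(x_i).$$
Integrating against $|g|f_s$ and applying Minkowski's inequality, we get
$$\|g_k\|_a\le(1+Ck/s)\,N^kE|g(Q)|.\tag{11}$$

(i) Let $\Pi_k=\prod_{i\le k}(\mathrm{Id}-E_i)$, where $E_i$ integrates out the $i$th argument. Hoeffding's decomposition is
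$$Ug-Eg=\sum_{k=1}^s\binom sk\binom pk^{-1}\sum_{|K|=k}(\Pi_kg_k)(X_K).$$
The linear map sending $g_k$ to the inner sum has norm at most $2^k\binom pk$ on $L^1$. By orthogonality it has norm at most $\binom pk^{1/2}$ on $L^2$. By the Riesz–Thorin theorem its norm on $L^a$ is at most $2^k\binom pk^{1/a}$.

Since $\binom sk/\binom pk\le q^k$, the $k$th term has $L^a$ norm at most
$$2^k\binom sk^{1/a}q^{k(1-1/a)}\|g_k\|_a .$$
For $k\le s/2$ this is at most $C(2\zeta)^kE|g(Q)|$, by (11). The terms with $k>s/2$ sum to at most $q^{cs}e^{O(s)}\le e^{-s}$.

(ii) Let $k$ be the overlap of two independent uniform $s$-subsets. Then $E(Ug)^2$ is the mean of $\|g_k\|_2^2$. The event $k>s/2$ has probability at most $2^sq^{s/2}$ and contributes $o(1)$.

For $a=2$ we have $N^2\le1+u^2$. So for $k\le s/2$, (11) gives $\|g_k\|_2^2\le(Eg)^2y^k$ with $y=1+O(u^2+1/s)$. By (A1), $Ey^k\le\exp\{sq(y-1)\}\to1$. Chebyshev's inequality finishes the proof. ∎

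The next lemma shows that sufficiently extreme base statistics contribute almost nothing. Define
$$\mathcal H(v)=p\,E\Big[\sqrt{1+q\{L_v(X)-1\}}-1\Big]^2,\qquad \mathcal M(v)=p\epsilon\,E\min\big[1,\ q\{L_v(Y)-1\}_+\big].$$

**Lemma 2.** *(i) Let $\mathcal V\subset[p^{-3},(\log p)^2]$, and suppose that $\mathcal H\ge p^\delta(1+\mathcal M)$ on $\mathcal V$ for some fixed $\delta>0$. Then w.h.p.*
$$A\big[|h(Q'_J)|\,1\{Q'_J/s\in\mathcal V\}\big]\le1/p .$$
*The same holds for $Q_J$, with $\mathcal M$ replaced by 0.*

*(ii) For all $v>0$, we have $\mathcal H(v)\ge c(s^2/p)\min\{1,(v-1)^2\}$. For $v\ge1$, we have $\mathcal M(v)\le p^{1-\beta+\psi(\lambda_v,1-\gamma)+o(1)}$. For $1\le v\le2$, we also have $\mathcal M(v)\le Cs\epsilon(v-1)p^{r(v-1)}\log p$.*

*(iii) Suppose that $\theta\in(0,1)$ satisfies $\psi(\theta,1-\gamma)+(1-\gamma)/\theta<\beta$. Fix $v_0$ with $\lambda_{v_0}\ge\theta$ and $\lambda_{v_0}>1-\gamma$. Then the hypothesis of (i) holds on $[v_0,(\log p)^2]$.*

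*Proof.* (i) Put $\Lambda(v)=U\prod_{j\in J}L_v(X_j')$ and $y_j=q\{L_v(X_j')-1\}$. Expand $\prod_j\{1-q+qL_v(X'_j)\}$ and keep the terms of degree $s$. Since $s$ is the mode of the Binomial$(p,q)$ law, this gives
$$\Lambda(v)\le(p+1)\prod_j(1+y_j).$$

Let $\eta=(\log p)^{-2}$. For a null coordinate, use $Ey_j=0$ and
$$(1+y)^\eta\le1+2\eta(\sqrt{1+y}-1)=1+\eta y-\eta(\sqrt{1+y}-1)^2 .$$
For a signal coordinate with $X_j'\le(\log p)^2$ we have $(1+y_j)^\eta\le e$. Hence $(1+y_j)^\eta\le1+2\min\{1,(y_j)_+\}$. Therefore
$$E\Big[\prod_j(1+y_j)^\eta;\ \max_jX_j'\le(\log p)^2\Big]\le\exp\{-(1-\epsilon)\eta\mathcal H(v)+2\mathcal M(v)\}\le e^{-p^{\delta/2}}.$$

Choose $O(s\log p)$ grid points in $\mathcal V$ so that every $v\in\mathcal V$ has a grid point $v'$ with $|v/v'-1|\le1/s$. By Markov's inequality and a union bound, w.h.p. $\Lambda(v')\le p^{-5}$ at all grid points.

If $Q'_J=sv$, then $\prod_{j\in J}L_{v'}(X_j')=e^{sI(v)-sI(v/v')}$. So (8) gives $|h(Q'_J)|\le p\prod_{j\in J}L_{v'}(X_j')$. The complete average is thus $O(p^{-3}\log p)$ w.h.p., and (A2) applies.

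(ii) We use $\lambda_v\le\log v$. If $v\ge1$ and $X\le1/2$, then $L_v(X)\le v^{-1/4}$. If $v<1$ and $X\ge2$, then $L_v(X)\le v^{1/2}$. In both cases $1-L_v(X)\ge c\min(1,|v-1|)$ with probability bounded below, which proves the first bound. The second follows from (7). The third follows from
$$E\{L_v(Y)-1\}_+\le Ee^{\lambda_vY/2}-1=\sqrt v\,p^{r(v-1)}-1 .$$

(iii) Uniformly on the stated interval,
$$\mathcal H(v)\ge cp\,P\{qL_v(X)\ge2\}=p^{1-(1-\gamma)/\lambda_v+o(1)},$$
and this exponent is bounded away from 0. By (ii), $\mathcal M/\mathcal H\le p^{\psi(\lambda_v,1-\gamma)+(1-\gamma)/\lambda_v-\beta+o(1)}$. By monotonicity, the last exponent is at most its value at $\theta$, which is negative. ∎

### S3 The null distribution and the effect of signals

For $\gamma\le1/2$, put $\omega=2\gamma-1+\tau\ge0$.

**Lemma 3.** *Theorem 1(i) holds. Moreover, if $\gamma<1/2$, then $T=o_P(p^{\omega+\delta})$ for every $\delta>0$.*

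*Proof.* Both claims concern $\gamma<1/2$. If $\lambda=1-\gamma$, then $\omega=\gamma$ and the bound follows from (A3). So assume $\lambda<1-\gamma$. Then $v_*=v_\kappa$ and $\kappa<\infty$.

Let $g_t(x)=B(e^{ith(x)/B}-1)$. Given the data, the characteristic function of $T$ is $(1+Ug_t/B)^B$. Since $h(Q)$ is Cauchy, $(1+Eg_t/B)^B=e^{-|t|}$. For $z,z'$ in the unit disc, $|z^B-z'^B|\le B|z-z'|$. Hence
$$|Ee^{itT}-e^{-|t|}|\le E|Ug_t-Eg_t| .$$
We have $|g_t|\le\min(2B,|t||h|)$. For a fixed compact interval $\mathcal V\subset(0,\infty)$, (9) gives $E[|h(Q)|;Q/s\in\mathcal V]\le Cs$. Applying Lemma 1(i) to the restriction of $g_t$ to $s\mathcal V$ yields
$$|Ee^{itT}-e^{-|t|}|\le C|t|\,s\zeta+4B\,P(Q/s\notin\mathcal V)+e^{-s}.\tag{12}$$

Take $\mathcal V=[v_-,v_+]$ with $v_-<1$, $I(v_-)>\kappa$, and $v_+$ slightly above $v_\kappa$. The middle term of (12) then tends to zero by (8). Take $1/a$ slightly above $\max(1/2,\lambda_{v_+})$ and below $1-\gamma$. Then $N=O(1)$ and $\zeta\to0$, and we can arrange that
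$$s\zeta\le p^{2\gamma-1+\max(1/2,\lambda)+\delta/2}.$$
Replacing $t$ by $tp^{-\omega-\delta}$ in (12) proves the bound on $T$. If $\gamma<1/4$ and $\lambda<1-2\gamma$, then $s\zeta\to0$ for small $\delta$, and $T$ is asymptotically Cauchy.

Under (4), take instead $v_+=2$ and $1/a=1/2+1/\log p$. By (8), $B\,P(Q>2s)=O(s^{-1/2})$. Also $N\le C\sqrt{\log p}$, so $s\zeta\le Cs^2\sqrt{(\log p)/p}\to0$. Thus (12) again tends to zero. ∎

**Lemma 4.** *Let $\gamma<1/2$ and $\kappa>0$. Fix $x\ge\sqrt r$ with $\phi(x):=1-\beta-(x-\sqrt r)^2>0$. For every $\delta>0$, w.h.p.*
$$\Delta\ge p^{2\gamma-1+\phi(x)+\lambda x^2-\delta}.$$

*Proof.* Let $\mathcal S=\{j:D_j\ge2x^2\log p\}$. By (7), $|\mathcal S|=p^{\phi(x)+o(1)}$ w.h.p., and then $q|\mathcal S|\to0$. Condition on such a realization of $D=(D_j)$.

Fix $1<v_1<v_2<v_*$. Put $g=h\,1_{[sv_1,sv_2]}$ and
$$\tilde g(J)=g(Q_{J\setminus\mathcal S})\,1\{|J\cap\mathcal S|=1\}.$$
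By (8) and $I'(v)=\lambda_v/2$, we have $h(y+z)\ge ce^{\lambda_{v_1}z/2}h(y)$ for $y\ge sv_1$ and $z\ge0$. Consequently $\Delta\ge cp^{\lambda_{v_1}x^2}A\tilde g$.

A fraction $\{1+o(1)\}q|\mathcal S|$ of all subsets meet $\mathcal S$ exactly once. The average of $\tilde g$ over these subsets is a U-statistic of order $s-1$ in the $p-|\mathcal S|$ variables outside $\mathcal S$. Its mean is of order $s$, by (9) and $f_{s-1}\asymp f_s$ on $[sv_1,sv_2]$.

Since $\max(1/2,\lambda_{v_2})<1-\gamma$, we can choose $1/a$ strictly between these two numbers. Lemma 1(i), applied with $(p-|\mathcal S|,s-1)$ and a slightly larger interval, gives $U\tilde g\ge csq|\mathcal S|$ w.h.p.

Finally, $\tilde g\le pe^{sI(v_2)}$ and $I(v_2)<\kappa$. So (A2) gives $A\tilde g\ge csq|\mathcal S|$ w.h.p. Take $v_1$ close enough to $v_*$. ∎

Call a sequence $w>0$ *negligible* if $\sup_tP(t-w<T\le t)\to0$.

**Lemma 5.** *For every $\delta>0$, the following sequences are negligible:*

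*(i) $\ell^{3/2}q^{1/2}p^{-\delta}$, where $\ell=\min\{\log(pB),s,p/s\}$;*

*(ii) $p^{2\gamma-1+\lambda-\delta}$, if $\gamma<1/2$ and $\kappa>0$;*

*(iii) $p^{\omega-\delta}$, if $\gamma\le1/2$ and $\kappa>0$.*

*Proof.* Suppose that $\tilde T\ge T+w$ w.h.p., and that the laws of $\tilde T$ and $T$ merge in total variation. Then, uniformly in $t$,
$$P(T>t-w)\le P(\tilde T>t)+o(1)\le P(T>t)+o(1),$$
so $w$ is negligible.

(i) Let $\eta=p^{-1/2-\delta}$ and $\tilde T=Ah\{(1+\eta)Q_J\}$. The Kullback–Leibler divergence between the scaled and unscaled data is $O(p\eta^2)\to0$. Since $\delta$ is arbitrary, it suffices to show that $\tilde T-T\ge c\,\ell^{3/2}q^{1/2}p^{-4\delta}$ w.h.p. Passing to subsequences, we treat two cases.

Suppose that $\ell\le p^{2\delta}$. W.h.p. at least half of the sampled $Q_J$ lie in $[s/2,2s]$. By (9), $h'\ge cs^{-1/2}$ on $[s/2,3s]$. Hence $\tilde T-T\ge c\eta\sqrt s=cq^{1/2}p^{-\delta}$, which is enough.

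Suppose that $\ell>p^{2\delta}$. Put $\ell_0=\ell p^{-\delta}$, $u=\sqrt{\ell_0/s}$ and $g=h\,1_{[s(1+u/2),\,s(1+u)]}$. Then $u\to0$ and $su/\sqrt p\to0$. By (8) and (9), $Eg(Q)\asymp\ell_0$ and $\sup g\le e^{C\ell_0}$. Also $\log B\ge\ell/2$. So Lemma 1(ii) and (A2) give $Ag(Q_J)\ge c\ell_0$ w.h.p.

By (9), $h\{(1+\eta)x\}-h(x)\ge c\eta su\,g(x)$ for all $x>0$. Therefore $\tilde T-T\ge c\eta\sqrt s\,\ell_0^{3/2}$ w.h.p., which is again enough.

(ii) Choose $r'<1$ with $\lambda(1-r')<\delta/2$. Then choose $\beta'<1$ with $r'<\rho^*(\beta')$. Let $\tilde T$ be the statistic under the alternative $(\beta',r')$, coupled as in S1. The laws of $\tilde T$ and $T$ merge by the lower bound quoted in Section 1.1. Apply Lemma 4 to this alternative with $x=\sqrt{r'}$.

(iii) If $\tau=1/2$, use (i), where now $\ell=p^{\gamma+o(1)}$. If $\tau=\lambda>1/2$, then $\gamma<1/2$ and (ii) applies. Otherwise $1-2\gamma>\max(1/2,\lambda)$. Then $\omega=0$ and Theorem 1(i) applies. ∎

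*Proof of Theorem 1(ii).* If $\kappa>0$ and $\gamma>1/4$, then $\ell^{3/2}q^{1/2}=p^{\min(2\gamma-1/2,\,1-\gamma)+o(1)}$. So Lemma 5(i) supplies a negligible sequence tending to infinity. If $\gamma\le1/4$ and $\lambda>1-2\gamma$, Lemma 5(ii) supplies one. In both cases $P(|T|\le K)\to0$ for every fixed $K$. ∎

### S4 Proof of Theorem 2(i)

Here $\kappa>0$, and $d+\psi(\lambda,\tau)>0$ by (6).

**The case $\gamma<1/2$.** The maximum defining $\psi(\lambda,\tau)$ is attained at some $x\ge\sqrt r$. This $x$ satisfies $\phi(x)>0$ and $\phi(x)+\lambda x^2>\tau$. By Lemma 4, $\Delta\ge p^{\omega+2\delta}$ w.h.p. for some $\delta>0$. By Lemma 3, the cutoff $t_p=p^{\omega+\delta}$ works.

**The case $\gamma\ge1/2$.** Now $\tau=1-\gamma$ and $v_*\le2$. Fix $v\in(1,v_*)$ such that
$$\sigma:=1-\beta+\psi(\lambda_v,1-\gamma)>2\gamma-1 .$$
Then $0<\sigma<\gamma$, $I(v)<\kappa$ and $EL_v(X)^2<\infty$. Put
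$$n=\lfloor p/s\rfloor,\qquad M=n/\log p,\qquad \tilde L=\min(L_v,M),\qquad \nu=\epsilon E\tilde L(Y).$$
By (7), $\nu=p^{\sigma-\gamma+o(1)}$. Thus $\nu\to0$, while $M\nu$, $\nu/\epsilon$ and $s\nu$ grow polynomially. Since $E\{L_v(X)-M\}_+\le C/M$, we obtain
$$E\tilde L(X')=1+\nu+o(\nu),\qquad E\tilde L(X')^2\le C+M\nu=o(n\nu).$$

Take $s$ disjoint blocks of $n$ coordinates, and let $1+y_i$ be the average of $\tilde L(X_j')$ over block $i$. The $y_i$ are i.i.d. and exceed $-1/2$, with $Ey_i\sim\nu$ and $Ey_i^2=o(\nu)$. Use $\log(1+y)\ge y-y^2$, Chebyshev's inequality for $\sum y_i$, and Markov's inequality for $\sum y_i^2$. This gives $\prod_i(1+y_i)\ge e^{s\nu/2}$ w.h.p.

The probability of this event is the same for every arrangement of blocks. So w.h.p. the event holds for at least half of all arrangements. Picking one uniform element from each block of a uniformly random arrangement produces a uniform $s$-subset. Hence, with $\tilde L_J=\prod_{j\in J}\tilde L(X_j')$,
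$$U\tilde L_J\ge\tfrac12e^{s\nu/2}\quad\text{w.h.p.}$$

We next pass to the sampled subsets. Fix $\kappa'\in(I(v),\kappa)$. As $\eta\downarrow0$, we have $EL_v(X)^{1+\eta}=1+\eta I(v)+O(\eta^2)$. So for a small fixed $\eta>0$ and large $p$,
$$E\tilde L(X')^{1+\eta}\le EL_v(X)^{1+\eta}+M^\eta\nu\le e^{\eta\kappa'}.$$
Thus $B^{-\eta}U\tilde L_J^{1+\eta}\to0$ in $L^1$. Since $\min(y,B)\ge y-B^{-\eta}y^{1+\eta}$, applying (A2) to $\min(\tilde L_J,B)$ gives $A\tilde L_J\ge e^{s\nu/2}/5$ w.h.p. For $B=\infty$ this step is unnecessary.

The negative part of $h(Q'_J)$ is at most $|h(Q_J)|$. So by (10) and (A3), w.h.p.
$$T'\ge cA\tilde L_J-1-A|h(Q_J)|\ge e^{s\nu/3}.$$
Since $T=O_P(s\log p)$, the cutoff $t_p=p$ works. ∎

### S5 Proof of Theorem 2(ii)

Here $d+\psi(\lambda,\tau)<0$. For all $t$ and $w>0$,
$$0\le P(T'>t)-P(T>t)\le P(\Delta>w)+P(t-w<T\le t).$$
It therefore suffices to bound $\Delta$ w.h.p. by a negligible sequence.

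Given $v_-<1<v_+$ with $h(sv_-)\le0\le h(sv_+)$, we have $\Delta\le\Delta_0+R_++R_-$, where
$$\Delta_0=A\int_{sv_-}^{sv_+}1\{Q_J\le x<Q'_J\}\,h'(x)\,dx,$$
$$R_+=A\big[h(Q'_J)1\{Q'_J>sv_+\}\big],\qquad R_-=A\big[|h(Q_J)|1\{Q_J<sv_-\}\big].$$
The density $f_s$ is log-concave, and $-(\log f_s)'(x)\le\lambda_{v_+}/2+1/s$ for $x\le sv_+$. So for such $x$, any $z\ge0$ and any $\theta\ge\lambda_{v_+}+2/s$,
$$P(x-z<Q\le x)\le\frac2\theta f_s(x)\,(e^{\theta z/2}-1).\tag{13}$$

**Case I: $\gamma\le1/2$ and $\kappa>0$.** Choose $\theta\in(\lambda,1)$ and $\tau'<\tau$ with $1-\beta+\psi(\theta,\tau')<0$. Fix $v_+>v_*$ with $\lambda_{v_+}<\theta$, and define $v_-$ by $h(sv_-)=-p^{s+1}$. Then $R_-=0$ w.h.p., by (A3).

By (7) and $V\le Y$,
$$E\sum_j\xi_j\min(1,p^{-\tau'}e^{\theta D_j/2})\to0 .$$
Hence $W:=\sum_j\xi_je^{\theta D_j/2}\le p^{\tau'}$ w.h.p. On this event $qW\to0$, because $\tau'<1-\gamma$. Then (A1) and a union bound give
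$$U(e^{\theta D_J/2}-1)\le e^{qW}-1\le2qW,\qquad U1\{D_J>0\}\le qW.\tag{14}$$

Split the integral in $\Delta_0$ at $s$. On the right part use (13), together with $\int_s^{sv_+}h'f_s\le Cs$ from (9). On the left part use
$$P(Q_J\le x<Q'_J\mid D)\le F_s(x)1\{D_J>0\},\qquad \int_{sv_-}^sF_sh'\le C\int_{sv_-}^s\frac{h'}{1+|h|}\le Cs\log p .$$
With (14), this gives
$$E(\Delta_0\mid D)\le Cs(\log p)\,qW\le p^{\omega-(\tau-\tau')+o(1)}.$$

It remains to bound $R_+$. If $v_*=v_\kappa$, then $I(v_+)>\kappa$. By (10) and (14), $P(R_+>0\mid D)\le2Be^{-sI(v_+)}\to0$.

Otherwise $\lambda=\tau=1-\gamma$ and $\psi(\lambda,1-\gamma)+1<\beta$. Lemma 2(iii), with exponent $\lambda$ and $v_0=v_+$, gives $R_+\le1/p$ w.h.p.

In both situations $\Delta\le p^{\omega-\delta}$ w.h.p. for some $\delta>0$. This is negligible by Lemma 5(iii).

**Case II: $\gamma>1/2$ or $\kappa=0$.** Fix $0<\delta<(\beta-1/2)/3$. If $\gamma>1/2$, also require $\delta<2\gamma-1$. Put
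$$\ell_1=\min\{\log(pB),\ p^{1+\delta}/s\},\qquad u=4\sqrt{\ell_1/s},\qquad v_\pm=1\pm u .$$
For large $p$ we have $\log p\le\ell_1\le p^\delta\ell$, and $\ell_1=o(s)$. Also $su\epsilon\le4p^{(1+\delta)/2-\beta}$, which is polynomially small.

We have $Ee^{uD_j}-1=\epsilon\{p^{2ru/(1-2u)}-1\}\le\epsilon u\,p^{o(1)}$. Therefore
$$Ee^{uD_J}-1\le su\epsilon\,p^{o(1)}\to0.\tag{15}$$
Apply (13) with $\theta=2u$, and use $\int_{sv_-}^{sv_+}h'f_s\le Csu^3$ from (9). This yields
$$E\Delta_0\le s^2u^3\epsilon\,p^{o(1)}\le\ell^{3/2}q^{1/2}p^{1/2-\beta+3\delta/2+o(1)}.$$
So $\Delta_0\le\ell^{3/2}q^{1/2}p^{-\delta}$ w.h.p. By Lemma 5(i), it suffices to show that $R_\pm=O_P(1/p)$. Passing to subsequences, we consider the two possible values of $\ell_1$.

Suppose that $\ell_1=\log(pB)$. Then $sI(v_\pm)\sim4\log(pB)$. A union bound using (8), (10) and (15) shows that $R_\pm=0$ w.h.p.

Suppose that $\ell_1=p^{1+\delta}/s$. Since $\ell_1=o(s)$, we have $\gamma>1/2$, and so
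$$1-\beta+\psi(\lambda,1-\gamma)<2\gamma-1.\tag{16}$$
By Lemma 2(ii), $\mathcal H(v)\ge cp^\delta$ whenever $|v-1|\ge u$. Lemma 2(i) then gives $R_-\le1/p$ w.h.p.

For $R_+$, choose $v_1$ as follows. If $v_\kappa\ge2$, take $v_1=2$. Otherwise take $v_1\in(v_\kappa,2)$ so close to $v_\kappa$ that (16) still holds with $\lambda_{v_1}$ in place of $\lambda$. Fix $v_0\in(1,v_1)$ with $r(v_0-1)<\beta-1/2$. We treat three ranges of $v=Q'_J/s$.

* *The range $[1+u,v_0]$.* Since $su\ge\sqrt p$, Lemma 2(ii) gives $\mathcal H\ge cs(v-1)p^{-1/2}$. Hence $\mathcal M/\mathcal H\le Cp^{1/2-\beta+r(v_0-1)}\log p$, which is polynomially small. Lemma 2(i) applies.
* *The range $[v_0,v_1]$.* Here $\mathcal H\ge p^{2\gamma-1-o(1)}$ and $\mathcal M\le p^{1-\beta+\psi(\lambda_{v_1},1-\gamma)+o(1)}$. By the choice of $v_1$, Lemma 2(i) applies.
* *The range above $v_1$.* If $v_\kappa\ge2$, then (16) reads $\psi(1/2,1-\gamma)+2(1-\gamma)<\beta$. So Lemma 2(iii) applies on $[2,(\log p)^2]$ with $\theta=1/2$. If $v_\kappa<2$, note that $\sum_jD_j=O_P(p^{1-\beta}\log p)=o_P(s)$ and $I(v_1)>\kappa$. By (10) and a union bound, w.h.p. no sampled $Q'_J$ exceeds $sv_1$.

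Thus $R_+\le3/p$ w.h.p., which completes the proof. ∎

## References

Arias-Castro, E. and Huang, R. (2018). The sparse variance contamination model. arXiv:1807.10785.

Cai, T. T., Jeng, X. J. and Jin, J. (2011). Optimal detection of heterogeneous and heteroscedastic mixtures. *J. R. Stat. Soc. B* 73, 629–662.

Chan, H. P. (2017). Optimal sequential detection in multi-stream data. *Ann. Statist.* 45.

Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. *Ann. Probab.* 47.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.

Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.* 23.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 962–994.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

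Hu, S., Huang, J., Chen, H. and Chan, H. P. (2023). Likelihood scores for sparse signal and change-point detection. *IEEE Trans. Inform. Theory* 69.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 47–69.

Liu, Y., Liu, Z. and Lin, X. (2024). Ensemble methods for testing a global null. *J. R. Stat. Soc. B* 86. arXiv:2310.10407.

Liu, Y. and Xie, J. (2020). Cauchy combination test: a powerful test with analytic p-value calculation under arbitrary dependency structures. *J. Amer. Statist. Assoc.* 115. arXiv:1808.09011.

Ota, H. (2026). Fixed-level calibration of the Cauchy combination test. arXiv:2603.22668.

Ouyang, Y., Peng, R., Xu, W. and Qiu, T. (2026). Random projection tests via Cauchy combination for two-sample mean. arXiv:2609.11624.

Walther, G. (2013). The average likelihood ratio for large-scale multiple testing and detecting sparse mixtures. *IMS Collections* 9, 317–326.
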